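# Consistent Estimation of the Rank in Multivariate Linear Model Beyond the Limit of the Characteristic Roots

Claude

*Autonomous unpublished manuscript*

## Abstract

The usual estimators of the rank of the coefficient matrix in multivariate linear model, including AIC, BIC, $C_p$ and sequential likelihood ratio tests, use only the characteristic roots of $\mathbf S_h\mathbf S_e^{-1}$. We show that this reduction can destroy consistency. The errors are normal with an arbitrary unknown covariance matrix. The dimension $p$ and the hypothesis and error degrees of freedom $q$ and $m$ satisfy $p/m\to c\in(0,1)$ and $q/m\to d\in(0,\infty)$, with $c\ne d$. The candidates are all ranks, or any range of at least two ranks that contains a nontrivial limiting fraction of $\min(p,q)$. Every nonzero population root is at least $m\delta$.

First we find a constant $\delta^*$ such that a uniformly consistent estimator based on the roots exists if $\delta>\delta^*$, and does not exist if $\delta<\delta^*$. Our main result is that $\delta^*$ is not the limit of the estimation problem. We introduce Schur-type criteria, which are not affine invariant, and prove that a data-dependent choice among finitely many of them is uniformly consistent for some $\delta<\delta^*$. The size of this improvement is not determined.

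*AMS 2000 subject classification:* primary 62H12; secondary 62C20, 15A52

*Key Words and Phrases:* Characteristic roots, Consistency property, Dimensionality, High-dimensional framework, Invariance, Multivariate linear model, Rank, Schur-type criteria, Stein phenomenon.

## 1 Introduction

This paper is concerned with the conditions under which the rank of the coefficient matrix in multivariate linear model can be estimated consistently. The problem covers reduced-rank regression and the number of useful discriminant functions.

The likelihood ratio tests of Anderson (1951) and the criteria of Fujikoshi and Veitch (1979) are functions of the characteristic roots of $\mathbf S_h\mathbf S_e^{-1}$, where $\mathbf S_h$ and $\mathbf S_e$ are the hypothesis and error matrices. This is natural, since the roots are the maximal invariant under nonsingular transformations of the responses. Fujikoshi and Sakurai (2016) found that AIC and $C_p$ can be consistent when the dimension $p$ grows with the sample size and the hypothesis degrees of freedom $q$ are fixed. They left open the case of many explanatory variables. They also introduced ridge-type criteria, which give up the invariance, and obtained the same consistency properties for these when $\mathbf S_e$ is nonsingular.

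Their results suggest two questions. How weak may the signal be for some criterion based on the roots to be consistent? Can a criterion that gives up the invariance go further?

Several results bear on the first question. For bounded rank and large $q$, Dharmawansa, Johnstone and Onatski (2014) studied the level above which a sample root leaves the bulk. Johnstone and Onatski (2020) proved that below this level the laws of the roots under ranks zero and one are contiguous. Bunea, She and Wegkamp (2011) and Bing and Wegkamp (2019) gave sufficient conditions that allow a growing rank, for errors with independent entries of a common variance. For ranks proportional to the dimension, exact separation theorems show that a spectral gap has the correct number of eigenvalues on each side; see Bai and Silverstein (1999), Capitaine (2014) and Bai, Hu, Silverstein and Zhou (2023). Forner, Maloney and Rosenow (2025) describe the opening of the gap under white noise.

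As for the second question, James and Stein (1961) showed that the best fully equivariant estimator of a covariance matrix is improved by one that depends on the order of the variables. Giri, Kiefer and Stein (1963) studied the corresponding minimax question for the $T^2$ test. These works compare risks in finite samples.

We answer both questions for normal errors with unknown covariance matrix, under the framework

$$p/m\to c\in(0,1),\qquad q/m\to d\in(0,\infty),\qquad c\neq d, \tag{1}$$

where $m$ is the error degrees of freedom, and with candidate ranks that may be proportional to $m$. Theorem 1 gives the exact threshold for uniform consistency of estimators based on the roots. Its sufficiency part is of exact separation type. Its necessity part applies to every function of the roots. Theorem 2, the main result, shows that a non-invariant estimator is uniformly consistent strictly below that threshold. This estimator uses no information about the covariance matrix or the directions of the signal. So there is an interval of signal strengths in which the rank can be estimated, but not from the roots. We know of no earlier result of this kind for rank estimation.

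Section 2 describes the model and the criteria based on the roots, and Section 3 gives their threshold. In Section 4 we introduce the Schur-type criteria and state the main result. Section 5 contains concluding remarks. All proofs are in the Appendix.

## 2 Rank Estimation by the Characteristic Roots

### 2.1 The Model

Let $\mathbf Y\sim \mathrm N_{n\times p}(\mathbf X\boldsymbol\Theta,\boldsymbol\Sigma\otimes\mathbf I_n)$, where $\mathbf X$ is $n\times k$ of rank $k$, and $\boldsymbol\Theta$ and $\boldsymbol\Sigma>0$ are unknown. For a given $q\times k$ matrix $\mathbf C$ of rank $q$, we wish to estimate $j_*=\operatorname{rank}(\mathbf C\boldsymbol\Theta)$.

Put $m=n-k$. In canonical form, the hypothesis and error matrices are

$$\mathbf S_h=\mathbf Y_h'\mathbf Y_h,\qquad \mathbf S_e=\mathbf Y_e'\mathbf Y_e .$$

The $q$ rows of $\mathbf Y_h$ and the $m$ rows of $\mathbf Y_e$ are independent normal vectors with covariance matrix $\boldsymbol\Sigma$. Their means are $\mathrm E\mathbf Y_h=\{\mathbf C(\mathbf X'\mathbf X)^{-1}\mathbf C'\}^{-1/2}\mathbf C\boldsymbol\Theta$ and $\mathrm E\mathbf Y_e=\mathbf O$. Let $\omega_1\ge\dots\ge\omega_p$ be the characteristic roots of

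$$\boldsymbol\Omega=\boldsymbol\Sigma^{-1/2}(\mathrm E\mathbf Y_h)'(\mathrm E\mathbf Y_h)\boldsymbol\Sigma^{-1/2}.$$

Exactly $j_*$ of them are positive.

### 2.2 Root Estimators

Let $\ell_1\ge\dots\ge\ell_p\ge0$ be the roots of $\mathbf S_h\mathbf S_e^{-1}$. A *root estimator* is a possibly randomized function of $\ell_1,\dots,\ell_p$. Examples are the minimizers of the criteria

$$\mathrm{IC}_{\nu;j}=n\sum_{i>j}\log(1+\ell_i)-\nu(p-j)(q-j),\qquad \mathrm C_{p\nu;j}=n\sum_{i>j}\ell_i-\nu(p-j)(q-j)$$

of Fujikoshi and Sakurai (2016), which include AIC, BIC and $C_p$. Rules based on differences or ratios of consecutive roots are also root estimators.

## 3 High-Dimensional Consistency of Root Estimators

Put $c_0=\min(c,d)$. We make the following assumptions.

**A1** (The asymptotic framework): $m\to\infty$ and (1) holds.

**A2** (The candidate ranks): $\mathcal F=\{j_1,\dots,j_2\}$ with $0\le j_1<j_2\le\min(p,q)$. Further, $j_1/m\to\rho_1$, $j_2/m\to\rho_2$, and $[\rho_1,\rho_2]$ meets $(0,c_0)$.

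The family of all ranks satisfies A2. So does $\{j,j+1\}$ when $j/m$ has a limit in $(0,c_0)$.

Let $\mathcal P_m(\delta)$ be the set of all $(\boldsymbol\Theta,\boldsymbol\Sigma)$ with $j_*\in\mathcal F$ and $\omega_{j_*}\ge m\delta$, where $\omega_0=\infty$. There is no upper bound on the roots, and no restriction on $\boldsymbol\Sigma$. We call $\hat j$ *uniformly consistent at level* $\delta$ if

$$\sup_{\mathcal P_m(\delta)}P(\hat j\ne j_*)\to0 .$$

To define the threshold, put for $x>-c_0$

$$w(x)=\frac1{x+c}+\frac1{x+d}-\frac1{x+d+1},\qquad V(x)=x-\frac1{w(x)} .$$

For $0\le\rho\le c_0$, let $\delta_R(\rho)$ be the infimum of the $\delta>0$ for which some $\alpha\in(0,\delta)$ satisfies

$$\xi:=\alpha-\frac{\rho\delta}{\delta-\alpha}>-c_0,\qquad V(\xi)+\rho>\frac{\rho\alpha^2}{(\delta-\alpha)^2}. \tag{2}$$

Finally, let

$$\delta^*=\max_{\rho_1\le\rho\le\rho_2}\delta_R(\rho). \tag{3}$$

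**Theorem 1** *Suppose that* A1 *and* A2 *hold.*

(1) *If $\delta>\delta^*$, some root estimator is uniformly consistent at level $\delta$.*

(2) *If $0<\delta<\delta^*$, there is $\eta>0$ such that every root estimator satisfies*
$$\liminf_{m\to\infty}\ \sup_{\mathcal P_m(\delta)}P(\hat j\ne j_*)\ge\eta .$$

**Corollary 1** *Under* A1 *and* A2, *neither $\mathrm{IC}_\nu$ nor $\mathrm C_{p\nu}$ is uniformly consistent at any level $\delta<\delta^*$, even if $\nu$ is chosen as a function of the roots.*

Solving $V=0$ gives $\delta_R(0)=\{cd+\sqrt{cd(1+d-c)}\}/(1-c)$, the known level at which a single root leaves the bulk. When all ranks are candidates, $\delta^*$ is strictly larger than this, by Lemma 1(4).

## 4 Schur-Type Criteria and Their Properties

### 4.1 Schur-Type Criteria

Fix $e\in[0,c)$. Split the responses into the first $p_1=p-p_2$ and the last $p_2=\lfloor em\rfloor$ variables. For a partitioned matrix write $\mathbf S_{22\cdot1}=\mathbf S_{22}-\mathbf S_{21}\mathbf S_{11}^{-1}\mathbf S_{12}$. Given $\kappa_1,\dots,\kappa_s\in(0,1)$ and real weights $\varepsilon_1,\dots,\varepsilon_s$, define

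$$\tilde{\mathbf S}_h=\mathbf S_h+\sum_{i=1}^s\varepsilon_i\begin{pmatrix}\mathbf O&\mathbf O\\ \mathbf O&(\mathbf S_h+\kappa_i\mathbf S_e)_{22\cdot1}\end{pmatrix}. \tag{4}$$

Each added matrix is the residual matrix of a weighted regression of the second group of variables on the first.

Let $\tilde\ell_1\ge\dots\ge\tilde\ell_p$ be the roots of $\tilde{\mathbf S}_h\mathbf S_e^{-1}$. For $\lambda>0$, the *Schur-type criterion* is $\sum_{i>j}(\tilde\ell_i-\lambda)$. It is minimized by

$$\hat j=\#\{i:\tilde\ell_i>\lambda\}. \tag{5}$$

When $s=0$ this is a root estimator, and we call the criterion *plain*.

The $\tilde\ell_i$ are unchanged when $\mathbf Y$ is multiplied on the right by a nonsingular block upper triangular matrix. Such a matrix can reduce any $\boldsymbol\Sigma$ to $\mathbf I_p$. The distribution of (5) then still depends on the position of the signal relative to the two groups of variables, and the result below holds for every position.

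### 4.2 Consistency of Schur-Type Criteria

**Theorem 2** *Suppose that* A1 *and* A2 *hold. There are a constant $\delta_\dagger<\delta^*$ and an estimator that is uniformly consistent at level $\delta_\dagger$. The estimator applies one of finitely many Schur-type criteria, chosen as a function of $(\mathbf S_h,\mathbf S_e)$.*

The dependence on the order of the variables can be removed.

**Corollary 2** *Suppose that* A1 *and* A2 *hold, and let $\delta_\dagger\le\delta<\delta^*$. Then no root estimator is uniformly consistent at level $\delta$. However, some estimator that is invariant under orthogonal transformations and common scale changes of the responses is uniformly consistent at that level.*

We outline the proof. At level $\delta^*$, a plain criterion succeeds unless $j_*/m$ is near a maximizer in (3) and almost all nonzero $\omega_i/m$ are near $\delta^*$. In that case the two clusters of sample roots touch.

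A small perturbation (4) separates the clusters if a certain second derivative is positive. This derivative depends on the unknown position of the signal through a probability measure $\nu$. We expand it in powers of $e$. Suitable weights make the first-order term positive for all $\nu$, except for at most one point mass. At that point mass, the second-order term is given by a residue whose sign is always favorable.

## 5 Concluding Remarks

Under A1 and A2 we have found the threshold $\delta^*$ for all estimators based on the characteristic roots, and have shown that the threshold for unrestricted estimators is strictly smaller. The effect is due to the unknown covariance matrix. When $\boldsymbol\Sigma$ is known, averaging over the compact orthogonal groups shows that the roots of $\mathbf S_h\boldsymbol\Sigma^{-1}$ lose nothing in the minimax sense.

Theorem 2 is an existence result. Its proof uses small perturbations and compactness, and gives neither a numerical value for $\delta^*-\delta_\dagger$ nor tuning constants for practical use. The exact threshold for unrestricted estimators remains open. We have not treated $c=d$, $c\ge1$ or nonnormal errors.

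## Appendix

We write $[t]$ for the unit mass at $t$, and $\operatorname{tr}_m=m^{-1}\operatorname{tr}$. The letter $C$ denotes positive constants independent of $m$. Sequences of parameters may be indexed by subsequences of $m$.

### A.1 Properties of the Threshold

For a measure $H$ of total mass $c$ on $[0,\infty]$, define the following functions of $\alpha$:

$$h=\int\frac{dH(t)}{t-\alpha},\qquad a=1-h,\qquad \xi=\alpha a-c=\alpha-\int\frac{t\,dH(t)}{t-\alpha},\qquad \zeta=\xi+d+1,$$

$$F=a(\xi+d),\qquad b=\frac F\zeta=\frac{(\xi+c)(\xi+d)}{\alpha\zeta}. \tag{6}$$

Since $\xi'=a-\alpha h'$, we have

$$\zeta^2b'=a^2-h'\{\xi+c+(\xi+d)\zeta\}=F'-(\xi+d)^2h'. \tag{7}$$

Suppose that $H$ is carried by $\{0\}\cup[\delta,\infty]$, with mass $\rho$ on $[\delta,\infty]$. Call $\alpha$ *admissible* if $0<\alpha<\delta$ and $\xi(\alpha)>-c_0$. For such $\alpha$,

$$\Gamma(\alpha):=\frac{\alpha b'}{b\,w(\xi)}=\alpha\xi'-\frac1{w(\xi)}=V(\xi)+\rho-\int_{[\delta,\infty]}\frac{\alpha^2\,dH(t)}{(t-\alpha)^2}. \tag{8}$$

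Thus (2) says that $\alpha$ is admissible and $\Gamma(\alpha)>0$ for $H_{\rho,\delta}=(c-\rho)[0]+\rho[\delta]$.

**Lemma 1**

(1) *If $\alpha$ is admissible and $\Gamma(\alpha)\ge0$, then $a>0$, $\xi'>0$ and $0<b<1$.*

(2) *Moving positive mass upward within $[\delta,\infty]$ keeps $\alpha$ admissible and strictly increases $\Gamma(\alpha)$.*

(3) *Let $0<\rho<c_0$ and $H=H_{\rho,\delta}$. If $\delta<\delta_R(\rho)$, then $b'<0$ at every admissible point. If $\delta=\delta_R(\rho)$, then $b'=b''=0$ at some admissible point $\alpha_0$.*

(4) *The maximum in* (3) *is finite and is attained. Every maximizer lies in $(0,c_0)$.*

**Proof.** (1) We have $a=(\xi+c)/\alpha>0$ and

$$\alpha\ge\alpha\xi'\ge1/w(\xi)>(\xi+c)(\xi+d)/\zeta.$$

The last inequality is equivalent to $(\zeta-\xi-c)(\zeta-\xi-d)>0$.

(2) Such a move increases $\xi$ and decreases the integral in (8). Also $V$ is increasing, because

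$$w^2V'=2\Big(\frac1{x+c}-\frac1{x+d+1}\Big)\Big(\frac1{x+d}-\frac1{x+d+1}\Big)>0 .$$

(3) Since $V(\infty)=1-c$, condition (2) holds for large $\delta$ with $\alpha=\sqrt\delta$. So $\delta_R(\rho)$ is finite, and it is at least $\rho$ because $\xi'>0$ is necessary. The first assertion follows from part (2).

Let $\delta=\delta_R(\rho)$. Then $\Gamma\le0$ at all admissible points. A limit point $\alpha_0$ of solutions of (2), as the level decreases to $\delta$, has $\xi\ge-c_0$ and $\Gamma\ge0$. We cannot have $\alpha_0=0$, since $\Gamma(0)=-1/w(-\rho)<0$. If $\xi(\alpha_0)=-c_0$, then concavity of $\xi$ and $\xi(0)=-\rho>-c_0$ give $\Gamma=\alpha_0\xi'<0$, which is also impossible. Hence $\alpha_0$ is an interior maximum, with $\Gamma=\Gamma'=0$.

(4) Condition (2) is open, so $\delta_R$ is upper semicontinuous and the maximum is attained. It remains to exclude the endpoints.

The number $\delta_R(0)$ is the zero of $V$. Let $\delta=\delta_R(0)+\rho$ with $\rho$ small. Then $V(\xi)\le V(\alpha)\le C\rho-(\delta-\alpha)/C$. So (2) forces $\delta-\alpha=O(\rho)$, and then the right side of its second inequality is unbounded. Hence $\delta_R(\rho)\ge\delta_R(0)+\rho$ for small $\rho$.

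Next put $w_1(x)=w(x)-1/(x+c_0)$. It is positive and decreasing, and $w_*=w_1(-c_0)$ is finite since $c\ne d$. We have

$$V(x)+c_0=\frac{(x+c_0)^2}{x+c_0+1/w_1(x)}\le w_*(x+c_0)^2,$$

with asymptotic equality as $x\downarrow-c_0$. For $\rho=c_0-\varepsilon$, we have $\xi+c_0=\varepsilon+\alpha(\delta-\alpha-\rho)/(\delta-\alpha)$. Moreover, $\Gamma>0$ implies $\xi'>0$, and so $\delta-\alpha>\rho$. In that case

$$\Gamma\le-\varepsilon+w_*(\varepsilon^2+2\varepsilon\alpha)+\frac{\alpha^2\{w_*(\delta-\alpha-\rho)^2-\rho\}}{(\delta-\alpha)^2}.$$

For $\varepsilon=0$, this bound and the limit $\alpha\downarrow0$ give $\delta_R(c_0)=c_0+(c_0/w_*)^{1/2}$. For $\delta=\delta_R(c_0)+\varepsilon$, the bound is at most $-\varepsilon+C\varepsilon(\varepsilon+\alpha)-\alpha^3/C$, which is negative for small $\varepsilon$. Hence $\delta_R(c_0-\varepsilon)\ge\delta_R(c_0)+\varepsilon$. ∎

### A.2 The Inertia of a Gaussian Matrix

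The next lemma is a version of the band rigidity of Alt, Erdős, Krüger and Schröder (2020), whose interpolation we use. The factorization on Fock space is in the spirit of Lehner (1999).

**Lemma 2** *Let $\mathbf L=\mathbf A_0+\sum_{i\ge1} g_i\mathbf A_i$ be real symmetric of order $O(m)$, with independent standard normal $g_i$. Put $\mathcal S(\mathbf R)=\sum_{i\ge1}\mathbf A_i\mathbf R\mathbf A_i$. Assume that $\|\mathcal S(\mathbf I)\|\le C$, and that the covariance matrix of the entries of $\mathbf L$ has norm at most $C/m$.*

*Let $\mathbf G$ be real, symmetric and nonsingular, and put $\mathcal T(\mathbf R)=\mathcal S(\mathbf{GRG})$. Assume that, for a fixed integer $l$,*

$$\|\mathbf G\|\le C,\qquad\|\mathbf A_0-\mathbf G^{-1}-\mathcal S(\mathbf G)\|\le C/m,\qquad\|\mathcal T^l(\mathbf I)\|\le1/2 .$$

*Then $\mathbf L$ has the same inertia as $\mathbf G$ with probability tending to one. Also $\operatorname{tr}_m\mathbf R(\mathbf L^{-1}-\mathbf G)\to0$ in probability, for nonrandom $\mathbf R$ with $\|\mathbf R\|\le1$. Both statements are uniform for given constants.*

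**Proof.** Let $\mathbf L_{\rm free}$ be obtained by replacing the $g_i$ by free semicircular variables. We use Theorems 2.1 and 2.8 of Bandeira, Boedihardjo and van Handel (2023). Under our assumptions they give the following, uniformly in $\mathbf A_0$.

- With probability tending to one, the spectrum of $\mathbf L$ lies within $o(1)$ of that of $\mathbf L_{\rm free}$.
- For fixed $\eta>0$, the matrix $\mathrm E(i\eta-\mathbf L)^{-1}$ differs by $o(1)$ in norm from the matrix-valued expectation of $(i\eta-\mathbf L_{\rm free})^{-1}$.

Put $\mathbf L_t=\mathbf G^{-1}+t^2\mathcal S(\mathbf G)+t\sum g_i\mathbf A_i$ for $0\le t\le1$. Then $\|\mathbf L_1-\mathbf L\|\le C/m$. Realize the semicircular variables as $e_i+e_i^*$, where the $e_i$ are creation operators on the full Fock space, and let $\mathcal C=\sum\mathbf A_i\otimes e_i$. Since $\mathcal C^*\mathbf R\,\mathcal C=\mathcal S(\mathbf R)$, we have

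$$\mathbf L_{t,\rm free}=(1+t\mathcal C^*\mathbf G)\,\mathbf G^{-1}(1+t\mathbf G\mathcal C),\qquad\|(\mathbf G\mathcal C)^l\|^2=\|\mathcal T^l(\mathbf I)\|\le1/2 .$$

So $\mathbf L_{t,\rm free}^{-1}$ is bounded uniformly in $t$.

Apply the spectral inclusion to $\sum g_i\mathbf A_i$, which is therefore bounded, and to $\mathbf L_t$ on a fine fixed grid of $t$. With probability tending to one, all the $\mathbf L_t$ have uniformly bounded inverses. Their inertia is then constant in $t$.

Since $\mathcal C^*$ annihilates the vacuum, the expectation of $\mathbf L_{1,\rm free}^{-1}$ is $\mathbf G$. By the Gaussian Poincaré inequality, $\operatorname{tr}_m\mathbf R(i\eta-\mathbf L_1)^{-1}$ has variance $O(m^{-2})$. Letting $m\to\infty$ and then $\eta\to0$ proves the second assertion. ∎

### A.3 Linearization of the Criteria

By Section 4.1 we may take $\boldsymbol\Sigma=\mathbf I_p$. Put

$$\mathbf Z_h=\mathbf Y_h/\sqrt m,\qquad\mathbf Z_e=\mathbf Y_e/\sqrt m,\qquad\mathbf M=\mathrm E\mathbf Z_h,\qquad\mathbf D=\mathbf M'\mathbf M.$$

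Let $\mathbf E=(\mathbf I_{p_1},\mathbf O)'$ and $\mathbf D_{11}=\mathbf E'\mathbf{DE}$. The spectral measure of $\mathbf D$ is $H_m=m^{-1}\sum_{i=1}^p[\omega_i/m]$. Let $H_m^e$ be that of $\mathbf D_{11}$. It is the measure $H_m$ of the model for the first $p_1$ responses.

Write $\varepsilon_i=\sigma_i\theta_i^2$ with $\sigma_i=\pm1$, and define

$$\mathbf A=\operatorname{diag}(1,\sigma_1,\dots,\sigma_s),\qquad\mathbf B=\operatorname{diag}(\lambda,-\sigma_1\kappa_1,\dots,-\sigma_s\kappa_s),$$

$$\mathbf K(x_0,\dots,x_s)=(x_0,\ \theta_1x_0+\mathbf Ex_1,\ \dots,\ \theta_sx_0+\mathbf Ex_s),\qquad x_0\in\mathbb R^p,\ x_i\in\mathbb R^{p_1},$$

$$\mathbf L=\begin{pmatrix}\mathbf O&\mathbf K'(\mathbf I\otimes\mathbf Z_h')&\mathbf K'(\mathbf I\otimes\mathbf Z_e')\\(\mathbf I\otimes\mathbf Z_h)\mathbf K&-\mathbf A^{-1}\otimes\mathbf I_q&\mathbf O\\(\mathbf I\otimes\mathbf Z_e)\mathbf K&\mathbf O&\mathbf B^{-1}\otimes\mathbf I_m\end{pmatrix}.$$

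Taking Schur complements twice shows that $\mathbf L$ is congruent to the direct sum of

$$\tilde{\mathbf S}_h-\lambda\mathbf S_e,\qquad\sigma_i(\mathbf S_h+\kappa_i\mathbf S_e)_{11}\ \ (1\le i\le s),\qquad-\mathbf A\otimes\mathbf I_q,\qquad\mathbf B\otimes\mathbf I_m. \tag{9}$$

So $\mathbf L$ has $\hat j+n_0$ positive eigenvalues, where $n_0$ is nonrandom. We say that a criterion is *certified* at a parameter point if Lemma 2 applies to $\mathbf L$ with a matrix $\mathbf G$ having $j_*+n_0$ positive eigenvalues. Then $P(\hat j=j_*)\to1$, uniformly over the points certified with given constants.

**The fixed point equation.** For a pair $z=(\mathbf U,\mathbf W)$ of symmetric matrices indexed by $0,\dots,s$, put

$$N(z)=\operatorname{diag}\{\mathbf K'(\mathbf U\otimes\mathbf I_p)\mathbf K,\ \mathbf W\otimes\mathbf I_q,\ \mathbf W\otimes\mathbf I_m\},\qquad\mathbf G(z)=\{\mathrm E\mathbf L-N(z)\}^{-1}.$$

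Let "ptr" replace each block of an $(s+1)\times(s+1)$ block matrix by its $\operatorname{tr}_m$. For $\mathbf R$ partitioned as $\mathbf L$, put

$$\pi(\mathbf R)=\big(\operatorname{ptr}\mathbf R_{22}+\operatorname{ptr}\mathbf R_{33},\ \operatorname{ptr}\mathbf{KR}_{11}\mathbf K'\big).$$

Computing second moments gives $\mathcal S(\mathbf R)=N(\pi(\mathbf R))+O(\|\mathbf R\|/m)$. We therefore solve

$$z=\pi(\mathbf G(z)). \tag{10}$$

The Jacobian of the right side is $\mathcal J=\pi(\mathbf GN(\cdot)\mathbf G)$. Call a real solution *stable* if $\mathcal J$ has spectral radius less than one.

Suppose that, along a sequence of parameters, $\mathbf G$ is bounded and $\pi\circ\mathbf G$ converges on a complex neighborhood of a stable solution $z^0$ of the limit equation. Then the derivatives converge as well, and the contraction principle gives real solutions $z_m\to z^0$. Since

$$\mathcal T^l(\mathbf I)=N\big(\mathcal J^{l-1}\pi(\mathbf G^2)\big)+O(1/m),$$

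Lemma 2 applies to $\mathbf G(z_m)$ for large $m$.

Equation (10) is the stationarity equation of

$$\begin{aligned}\mathcal E(z)&=\frac1m\log|\det\{\mathrm E\mathbf L-N(z)\}|+\operatorname{tr}\mathbf{UW}\\&=\frac1m\log\big|\det\mathbf K'\{(\mathbf A^{-1}+\mathbf W)^{-1}\otimes\mathbf D-\mathbf U\otimes\mathbf I\}\mathbf K\big|\\&\quad+\frac qm\log|\det(\mathbf A^{-1}+\mathbf W)|+\log|\det(\mathbf B^{-1}-\mathbf W)|+\operatorname{tr}\mathbf{UW}.\end{aligned}\tag{11}$$

The Hessian of $\mathcal E$ is $I-\mathcal J$, up to interchanging the two components.

**The case $s=0$.** Let $H_m\to H$, and let $\alpha\neq0$ stay at a positive distance from the spectrum of $\mathbf D$. Take

$$U=a\alpha,\qquad W=g:=1/a-1,\qquad\lambda/(1+\lambda)=b, \tag{12}$$

so that $1/\lambda-g=1/F$. Then

$$\mathbf G_{11}=a^{-1}(\mathbf D-\alpha)^{-1},\quad\mathbf G_{21}=\mathbf M(\mathbf D-\alpha)^{-1},\quad\mathbf G_{22}=a\alpha(\mathbf{MM}'-\alpha)^{-1},\quad\mathbf G_{33}=F\mathbf I .$$

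These blocks are bounded, however large $\mathbf M$ is. Their traces show that (12) solves the limit of (10). The matrix $\mathbf G^{-1}$ is congruent to

$$\operatorname{diag}\{a(\mathbf D-\alpha),\ -a^{-1}\mathbf I_q,\ F^{-1}\mathbf I_m\}. \tag{13}$$

The limit of $\mathcal J$ is a nonnegative $2\times2$ matrix. Both diagonal entries are $1-\xi'$, and the other entries are $h'/a^2$ and $a^2\{\alpha^2h'+d-c+(\xi+d)^2\}$. By (7),

$$\det(I-\mathcal J)=\zeta^2b'. \tag{14}$$

Hence (12) is stable if $\xi'>0$ and $b'>0$.

We also need (12) for $\lambda=-\kappa$, where $0<\kappa<1$. On the negative axis $\xi$ is concave, with $\xi(-\infty)=-\infty$ and $\xi(0-)\ge-c_0$. Consider the interval on which $-d-1<\xi<-\max(c,d)$. There $\xi'>0$, $0<a\le1$ and $F<0$. By (7), $b$ increases on it from $-\infty$ to $0$, with $b'>0$. So this interval contains exactly one point $\beta(\kappa;H)$ with $b=-\kappa/(1-\kappa)$, and that point gives a stable solution. This argument does not use $c\ne d$, so it also applies to the first $p_1$ responses.

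**Lemma 3**

(1) *Let $H_m\to H$ and $\liminf\omega_{j_*}/m\ge\delta$. Let $\alpha$ be admissible with $\Gamma(\alpha)>0$. Then the plain criterion with $\lambda=b/(1-b)$ is certified for large $m$, with constants depending only on $H,\alpha,\delta$.*

(2) *For each $e\in[0,c)$, some function $\hat H^e$ of the sample roots for the first $p_1$ responses estimates $H_m^e$ consistently in the weak topology of $[0,\infty]$, uniformly over all parameters.*

**Proof.** Part (1) follows from Lemma 1(1) and (14), and by comparing (9) with (13).

For (2) it suffices to take $e=0$. Let $s=0$ and $\lambda=-\kappa$, and apply Lemma 2 to the last diagonal block of $\mathbf L^{-1}$. Whenever $H_m\to H$,

$$-\kappa+\frac{\kappa^2}m\sum_{i=1}^p\frac1{\ell_i+\kappa}\ \xrightarrow{p}\ F(\beta(\kappa;H)).$$

The limit is continuous on the compact set of measures $H$ with mass $c$ and $H((0,\infty])\le d$. Through $1/\lambda-g=1/F$ it determines $g$, and then $a$, $\xi$, $\beta=(\xi+c)/a$ and $h(\beta)=1-a$. By analytic continuation, its values at rational $\kappa$ determine $H$. A minimum distance estimator is therefore consistent along every convergent sequence. By compactness it is uniformly consistent. ∎

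### A.4 Opening a Gap at the Threshold

**Lemma 4** *Let $0<\rho<c_0$ and $\delta=\delta_R(\rho)$. There is a rational $e\in(0,\min(\rho,c-\rho))$ with the following property. For each measure $\tilde H$, some Schur-type criterion is certified for large $m$, with fixed constants, along every sequence such that*

$$H_m\to H_{\rho,\delta},\qquad H_m^e\to\tilde H,\qquad\liminf\omega_{j_*}/m\ge\delta .$$

**Proof.** The functions (6) refer to $H=H_{\rho,\delta}$, and $\alpha_0$ is the point in Lemma 1(3). A subscript $0$ on $\xi,\zeta,b,g,\lambda$ denotes the value at $\alpha_0$. Since $\xi'(\alpha_0)>0$, we may use $\xi$ as a local coordinate. We write $\mathcal D$ for $d^2/d\xi^2$ at $\alpha_0$.

We take $\varepsilon_i=\tau^2\gamma_i$, that is, $\sigma_i=\operatorname{sign}\gamma_i$ and $\theta_i=\tau|\gamma_i|^{1/2}$, with $\tau$ small. The constants $\kappa_i$, $\gamma_i$ and $e$ are chosen in Step 5, and do not depend on $\tilde H$.

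*Step 1: the limit equation.* At $\tau=0$, the matrix $\mathbf L$ is a direct sum of $s+1$ matrices of the kind treated above. Let $z^0$ be the following diagonal pair. Its entries of index $0$ are (12) at $\alpha_0$. Its entries of index $i$ are $\sigma_i$ times (12) for $\tilde H$ at $\beta(\kappa_i;\tilde H)$.

At $(z,\lambda,\tau)=(z^0,\lambda_0,0)$, the matrix $\mathbf G$ is bounded. By (9) and (13) it has $j_*+n_0$ positive eigenvalues.

The bound persists on a fixed complex neighborhood, and the inertia persists at its real points. To see this, write $\mathbf K=(\mathbf P\otimes\mathbf I)\mathbf K_{\tau=0}$, where $\mathbf P$ is the identity matrix with first column replaced by $(1,\theta_1,\dots,\theta_s)'$. After congruence by $\operatorname{diag}(\mathbf I,\mathbf P^{-1}\otimes\mathbf I,\mathbf P^{-1}\otimes\mathbf I)$, the blocks of $\mathrm E\mathbf L-N(z)$ that contain $\mathbf M$ do not depend on $(z,\lambda,\tau)$. The other blocks change little in norm.

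Replace every nonzero singular value of $\mathbf M$ by $\sqrt\delta$. The change is a matrix of norm $o(1)$ plus a matrix of rank $o(m)$. It does not affect the limit of $H_m^e$. By the resolvent identity and the bound on $\mathbf G$, it does not affect the limit of $\pi\circ\mathbf G$ either. So in computing limits we may suppose that $\mathbf D/\delta$ is a projection.

By the canonical form of two projections, $\mathbb R^p$ is then an orthogonal sum of lines and $p_2$ planes, all invariant under $\mathbf D$. The lines lie in the first coordinate space. Each plane contains one direction from each of the two coordinate spaces. On a plane, $\mathbf D$ has eigenvalues $0$ and $\delta$, and $\mathbf D_{11}$ has a value $y\in[0,\delta]$. Hence

$$\tilde H=(c-\rho-e)[0]+(\rho-e)[\delta]+e\nu$$

for a probability measure $\nu$ on $[0,\delta]$. Also, (11) has an analytic limit that depends on the sequence only through $\nu$. From now on we work with this limit. It suffices to find a stable solution arbitrarily near $(z^0,\lambda_0,0)$.

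*Step 2: reduction to a second derivative.* At $(z^0,\lambda_0,0)$, the map $\mathcal J$ acts separately on each pair $(U_{ij},W_{ij})$. For $i=j=0$, its eigenvalues are $1$ and $1-2\xi'(\alpha_0)\in(-1,1)$, and the first has a positive eigenvector. For $i=j\ge1$, the spectral radius is less than one.

The map $\mathcal J$ preserves pairs of positive semidefinite matrices. By considering $2\times2$ minors of its iterates, we see that the radius for $(i,j)$ is at most the geometric mean of those for $(i,i)$ and $(j,j)$. Thus $1$ is a simple eigenvalue, and all others lie inside the unit circle. A nearby real solution is therefore stable if $\det(I-\mathcal J)>0$.

The kernel of the Hessian is a line with nonzero component in $g=W_{00}$. So the Hessian in the remaining variables is nonsingular. Solve their stationarity equations, and let $f(g,\lambda,\tau)$ be the resulting value of $\mathcal E$.

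For each $i\ge1$, $\mathcal E$ is unchanged if we reverse the signs of $\theta_i$ and of the off-diagonal entries in row and column $i$. Hence $f=f_0+\tau^2f_1+O(\tau^4)$. By (11), $\partial_g\partial_\lambda f_0=-(1-\lambda g)^{-2}\ne0$. So the solutions of (10) near our point are given by

$$\lambda=\Lambda(g,\tau)=\Lambda_0(g)+\tau^2\Lambda_1(g)+O(\tau^4),\qquad\Lambda_0=\frac b{1-b},\qquad\Lambda_1=(1-\Lambda_0g)^2\,\partial_gf_1 .$$

At these solutions, $\det(I-\mathcal J)$ is a nonvanishing continuous multiple of $\partial_g^2f$, and hence of $\partial_g\Lambda$. The latter multiple is positive, by (14) at $\tau=0$ and because $g$ increases with $\alpha$.

Put $\Phi=f_1(g,\Lambda_0(g))$. We have $\Lambda_0-\lambda_0=O((g-g_0)^3)$ and $\xi+d=\Lambda_0(1+g)/(1-\Lambda_0g)$. Therefore

$$\Lambda_1=\lambda_0(1+\lambda_0)\frac{d\Phi}{d\xi}+O((g-g_0)^2).$$

So $\partial_g\Lambda(g_0,\tau)>0$ for small $\tau\ne0$, and the lemma follows, provided that

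$$\mathcal D\Phi>0. \tag{15}$$

*Step 3: calculation of $\Phi$.* By the sign symmetries, only the entries $(0,i)$ vary to first order in $\tau$, and distinct $i$ do not interact to second order. Hence $\Phi=\sum\gamma_i\Phi_i$, where $\Phi_i$ is the coefficient of $\theta^2$ for $s=1$, $\sigma_1=1$ and $\kappa=\kappa_i$. (For $\sigma_1=-1$, all second-order terms below change sign.)

Let $\beta=\beta(\kappa_i;\tilde H)$. A tilde marks the functions (6) for $\tilde H$, which has mass $c-e$, evaluated at $\beta$. Put

$$W_{01}=u,\qquad U_{01}=a\tilde a(v-\alpha u),\qquad\mathbf R=u(\mathbf D-\alpha)+v\mathbf I,$$

$$\boldsymbol\Pi=\mathbf I-\mathbf E(\mathbf D_{11}-\beta)^{-1}\mathbf E'(\mathbf D-\beta).$$

Then $\operatorname{tr}\boldsymbol\Pi=p_2$ and

$$\boldsymbol\Pi'(\mathbf D-\beta)\boldsymbol\Pi=(\mathbf D-\beta)\boldsymbol\Pi=\operatorname{diag}\{\mathbf O,(\mathbf D-\beta)_{22\cdot1}\}.$$

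A change of basis of determinant one replaces $\mathbf K(x_0,x_1)$ by $(x_0,\theta\boldsymbol\Pi x_0+\mathbf Ex_1)$. The matrix in the first determinant of the second form of (11) then has diagonal blocks

$$a(\mathbf D-\alpha)+a^2\tilde au^2\mathbf D+\tilde a\theta^2(\mathbf D-\beta)\boldsymbol\Pi-a\tilde a\theta(\mathbf R\boldsymbol\Pi+\boldsymbol\Pi'\mathbf R),\qquad\tilde a(\mathbf D_{11}-\beta)+a\tilde a^2u^2\mathbf D_{11},$$

and off-diagonal block $-a\tilde a\mathbf{RE}$, up to terms of third order.

On a plane of Step 1, the $(2,2)$ entry of $(\mathbf D-\alpha)^{-1}$ is

$$\varphi_y(\alpha)=\frac{\alpha-y}{\alpha(\delta-\alpha)} .$$

Define

$$r=\int\frac{\varphi_y(\alpha)}{\varphi_y(\beta)}\,d\nu(y),\qquad J=\frac{r-1}{\alpha-\beta},\qquad Q=\alpha\tilde a+(\xi+d)\tilde\zeta,$$

$$T=\lim\operatorname{tr}_m(\mathbf D-\alpha)^{-1}\mathbf E(\mathbf D_{11}-\beta)^{-1}\mathbf E' .$$

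Then $\operatorname{tr}_m(\mathbf D-\alpha)^{-1}(\mathbf D-\beta)\boldsymbol\Pi\to er$ and $\operatorname{tr}_m(\mathbf D-\alpha)^{-1}\boldsymbol\Pi\to eJ$. The second-order part of the first logarithm is therefore

$$\frac{\tilde a}aer\theta^2-2\tilde ae\theta(u+Jv)+a\tilde a\{(\alpha-\xi+\alpha\tilde h)u^2-2\tilde huv-Tv^2\}.$$

The other three terms of (11) contribute

$$a\tilde a\{-du^2-(\xi+d)(\tilde\xi+d)u^2+2u(v-\alpha u)\}.$$

The sum is

$$\frac{\tilde a}aer\theta^2-2\tilde ae\theta(u+Jv)-a\tilde a(Qu^2-2\tilde auv+Tv^2).$$

Its stationary value in $(u,v)$ is $\theta^2\Phi_i$, where

$$\Phi_i=\frac{\tilde a}a\Big\{er-e^2\,\frac{T+2\tilde aJ+QJ^2}{\tilde a^2-TQ}\Big\}. \tag{16}$$

Now let $e\to0$. The following expansions are uniform in $\nu$, and in $\alpha$ on a complex neighborhood of $\alpha_0$. We have $\beta=\beta_i+O(e)$, where $\beta_i=\beta(\kappa_i;H)$. Up to $O(e)$, the functions with a tilde become those of $H$ at $\beta$, and $T$ becomes $(\tilde a-a)/(\alpha-\beta)$. For these limiting expressions $\zeta-\tilde\zeta=\alpha a-\beta\tilde a$, and so

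$$(\alpha-\beta)(\tilde a^2-TQ)=\tilde a\zeta-a\tilde\zeta+(a-\tilde a)\zeta\tilde\zeta=\zeta\tilde\zeta\{b(\alpha)-b(\beta)\}. \tag{17}$$

This is nonzero at $(\alpha_0,\beta_i)$, since $b(\beta_i)<0<b_0$.

*Step 4: the sign of a residue.* In this step a tilde refers to $H$ at $\beta$, and $\equiv$ denotes equality up to $O((\alpha-\alpha_0)^3)$.

The rational function $b$ has degree at most four, and $b-b_0$ has a triple zero at $\alpha_0$. There is a subinterval of $(\alpha_0,\delta)$ on which $\xi$ falls from $-\max(c,d)$ to $-d-1$, and on it $b$ passes from $0$ to $+\infty$. Hence the fourth zero $\alpha_1$ lies there, and

$$b'(\alpha_1)>0,\qquad-d-1<\xi(\alpha_1)<-\max(c,d). \tag{18}$$

In particular $a(\alpha_1)<0$, so $h(\alpha_1)>0$. This means that $c\alpha_1>\delta(c-\rho)$.

Put $\chi_y=\varphi_y/a$. We have $\varphi_y=A_yh+B_y/\alpha$, where

$$A_y=\frac{\delta-y}{\rho\delta},\qquad B_y=\frac{\delta(c-\rho)-cy}{\rho\delta}.$$

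Since $1/a=(\xi+d)/(b\zeta)$, it follows that $\chi_y(\alpha)\equiv X_y(\xi(\alpha))$ and $\chi_y(\alpha_1)=X_y(\xi(\alpha_1))$, where

$$X_y(x)=A_y\Big\{\frac{x+d}{b_0(x+d+1)}-1\Big\}+\frac{B_y}{x+c}.$$

Therefore

$$\iota(y):=\mathcal D\chi_y=-\frac{2A_y}{b_0\zeta_0^3}+\frac{2B_y}{(\xi_0+c)^3}$$

is affine in $y$, and $\iota(\alpha_1)<0$.

Suppose that $\iota$ has a zero $y_*\in[0,\delta]$. It is unique and differs from $\alpha_1$. Take $\nu=[y_*]$, and omit the subscript $y_*$ from $\chi$ and $X$. Define the real rational function

$$\Xi(\beta)=-\mathcal D\,\frac{T+2\tilde aJ+QJ^2}{a\,\beta(\delta-\beta)(\tilde a^2-TQ)} .$$

We claim that **$\Xi$ has a simple pole at $\alpha_1$, with negative residue.**

Substitute (17) in the denominator. Under $\mathcal D$ we may replace $b(\alpha)$ by $b_0$. So the pole is at most simple, and its residue is

$$\frac1{\beta(\delta-\beta)\tilde\zeta\,b'(\beta)}\ \mathcal D\,\frac{(\alpha-\beta)(T+2\tilde aJ+QJ^2)}{a\zeta}\qquad\text{at }\beta=\alpha_1 .$$

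The first factor is positive by (18).

At $\beta=\alpha_1$, (17) gives $Q\equiv\tilde a^2/T$, where $T\ne0$ because $\tilde a<0<a$. Hence $T+2\tilde aJ+QJ^2\equiv(T+\tilde aJ)^2/T$. Further,

$$(\alpha-\beta)(T+\tilde aJ)=\tilde ar-a=a\,\frac{\chi-\tilde\chi}{\tilde\chi},\qquad\tilde a-a\equiv\frac{b_0(\xi-\tilde\xi)}{(\xi+d)(\tilde\xi+d)},\qquad\frac a\zeta\equiv\frac{b_0}{\xi+d}.$$

So the expression under $\mathcal D$ is

$$\equiv\ \frac{\tilde\xi+d}{\tilde\chi^2}\cdot\frac{\{X(\xi)-X(\tilde\xi)\}^2}{\xi-\tilde\xi}.$$

Since $X''(\xi_0)=\iota(y_*)=0$, we may replace $X(\xi)$ by its tangent line $\bar X(\xi)$ at $\xi_0$. The second derivative is then

$$\frac{\tilde\xi+d}{\tilde\chi^2}\cdot\frac{2\{\bar X(\tilde\xi)-X(\tilde\xi)\}^2}{(\xi_0-\tilde\xi)^3}. \tag{19}$$

The function $X-\bar X$ is a nonzero multiple of $(x-\xi_0)^3/\{(x+c)(x+d+1)\}$, so it does not vanish at $\tilde\xi$. By (18), $\tilde\xi+d<0$ and $\tilde\xi<\xi_0$. Thus (19) is negative, and the claim follows.

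*Step 5: choice of the weights.* If $y_*$ exists, let $R$ be the denominator of $(\beta-\alpha_1)\Xi(\beta)$ in lowest terms, so that $R(\alpha_1)\neq0$. Otherwise let $R=1$. Take $s$ large and $\kappa_1,\dots,\kappa_s$ distinct. For $\eta\ge0$, define $\gamma_i'$ by the partial fraction expansion

$$\psi(y):=\frac{\iota(y)\{R(y)^2+\eta\}}{\prod_{i=1}^s(y-\beta_i)}=\sum_{i=1}^s\frac{\gamma_i'}{\beta_i-y}.$$

Suppose that $y_*$ exists and $\eta=0$. Then $\psi\Xi$ has poles only at the $\beta_i$ and at $\alpha_1$, and it is $O(|y|^{-2})$ at infinity for large $s$. Its residues sum to zero. Since all $\beta_i<0$ and $\iota(\alpha_1)<0$,

$$\sum_i\gamma_i'\,\Xi(\beta_i)=\psi(\alpha_1)\operatorname*{Res}_{\alpha_1}\Xi>0. \tag{20}$$

Fix $\eta>0$ so small that the left side of (20) remains positive; any $\eta>0$ will do if $y_*$ does not exist. Then $\iota\psi\ge\iota^2/C$ on $[0,\delta]$. Put

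$$\gamma_i=\frac{\gamma_i'}{a(\beta_i)\beta_i(\delta-\beta_i)},$$

and discard any zero weights. By (16), uniformly in $\nu$,

$$\mathcal D\Phi=e\int\iota(y)\{\psi(y)+O(e)\}\,d\nu(y)+e^2\{\Psi(\nu)+o(1)\}. \tag{21}$$

Here $\Psi$ is bounded and weakly continuous, and $\Psi([y_*])$ is the left side of (20).

Suppose that $\mathcal D\Phi\le0$ along a sequence $e\to0$, with measures $\nu_e$. Then (21) gives $\int\iota^2d\nu_e=O(e)$. So $y_*$ exists and $\nu_e\to[y_*]$. The first term of (21) is then at least $-Ce^2\int|\iota|\,d\nu_e=-o(e^2)$. The second is $e^2\{\Psi([y_*])+o(1)\}$. This contradicts (20).

Hence, for every sufficiently small $e$, (15) holds for all $\nu$. ∎

### A.5 The Proofs of Theorem 2, Theorem 1(1) and Corollary 2

**The Proof of Theorem 2.** Let $\mathbf H_m=(H_m^e)$, where $e$ runs over the rationals in $[0,c)$. It is a point of a compact metrizable product space. Lemma 3(2) gives a uniformly consistent estimator $\hat{\mathbf H}$ of it. Let $\mathcal K$ be the compact set of limits of $\mathbf H_m$ along sequences with $j_*\in\mathcal F$ and $\liminf\omega_{j_*}/m\ge\delta^*$.

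Let $\mathbf H\in\mathcal K$. Its component $H$ for $e=0$ has mass $\rho\in[\rho_1,\rho_2]$ on $[\delta^*,\infty]$, and the rest at zero. There are three cases.

- If $\delta_R(\rho)<\delta^*$, Lemma 1(2) gives an admissible point with $\Gamma>0$, and Lemma 3(1) applies.
- If $\delta_R(\rho)=\delta^*$ and $H\ne H_{\rho,\delta^*}$, then $0<\rho<c_0$ and $\Gamma(\alpha_0)>0$, by Lemma 1. Again Lemma 3(1) applies.
- If $\delta_R(\rho)=\delta^*$ and $H=H_{\rho,\delta^*}$, then $0<\rho<c_0$ and Lemma 4 applies.

In each case, one criterion is eventually certified, with fixed constants, along every such sequence converging to $\mathbf H$. Hence there is $\eta=\eta(\mathbf H)\in(0,\delta^*)$ such that this criterion is certified whenever

$$m>1/\eta,\qquad(\boldsymbol\Theta,\boldsymbol\Sigma)\in\mathcal P_m(\delta^*-\eta),\qquad\operatorname{dist}(\mathbf H_m,\mathbf H)<3\eta.$$

Otherwise, letting $\eta\to0$ would produce a sequence on which it is not certified.

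Cover $\mathcal K$ by finitely many open balls, with centers $\mathbf H^{(i)}$ and radii $\eta_i=\eta(\mathbf H^{(i)})$. By the definition of $\mathcal K$, there is $\delta_\dagger\in(\delta^*-\min\eta_i,\ \delta^*)$ such that, for large $m$, these balls contain $\mathbf H_m$ for every point of $\mathcal P_m(\delta_\dagger)$.

The estimator applies the criterion of the first $i$ with $\operatorname{dist}(\hat{\mathbf H},\mathbf H^{(i)})<2\eta_i$, or the first criterion if there is no such $i$. With probability tending to one uniformly, it chooses a certified criterion. Since there are finitely many criteria, all the certified ones are simultaneously correct with probability tending to one uniformly. ∎

**The Proof of Theorem 1(1).** Repeat this argument with $\delta$ in place of $\delta^*$, using only $e=0$. Only the first case occurs. Both the choice and the criteria are then functions of the roots. ∎

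**The Proof of Corollary 2.** The first assertion is Theorem 1(2), proved below. For the second, apply the estimator of Theorem 2 after a Haar distributed orthogonal transformation of the responses. Report the value that has Haar probability greater than $1/2$, or $0$ if there is none. The result has the stated invariance. Since $\mathcal P_m(\delta)$ is invariant, Markov's inequality shows that the maximal error probability is at most doubled. ∎

### A.6 The Proof of Theorem 1(2)

We couple two diffusions of singular values by using the same noise. This device is taken from the study of universality; see Bourgade, Erdős, Yau and Yin (2016).

*Step 1: two parameter points.* If $q<p$, the nonzero sample roots have the same law as in the model with $(p,q,m)$ replaced by $(q,p,m+q-p)$ and the same nonzero $\omega_i$; see Fujikoshi, Ulyanov and Shimizu (2010). Condition (2) is unchanged when $\rho,\delta,\alpha$ are divided by $1+d-c$ accordingly. So we may assume $c<d$.

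Let $\rho\in(0,c)$ be a maximizer in (3). Choose $j,j+1\in\mathcal F$ with $j/m\to\rho$. Take $\boldsymbol\Sigma=\mathbf I$, and let $\mathbf M$ be diagonal with $j$ or $j+1$ entries $\sqrt\delta$ and all other entries zero. Let $\mathbf S$ and $\bar{\mathbf S}$ be the two matrices $\mathbf Z_h'\mathbf Z_h$, formed with the same noise. Their difference has rank at most two.

We use the following facts from Dozier and Silverstein (2007) and Capitaine (2014, Theorem 1.3 and Proposition 4.1), with $H=H_{\rho,\delta}$.

- The spectral measures of $\mathbf S$ and $\bar{\mathbf S}$, normalized by $1/m$, converge to a measure $\mu$ with compact support in $(0,\infty)$. The extreme eigenvalues converge to the extreme points of the support.
- For $z$ off the support, $g(z)=\int(t-z)^{-1}d\mu(t)$ and $\alpha(z)=z(1+g)^2-(d-c)(1+g)$ satisfy $a(\alpha)(1+g)=1$ and $F(\alpha)=z$.
- If $x$ lies in a bounded gap of the support, then $\alpha(x)$ is admissible and $F'(\alpha(x))>0$.

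*Step 2: absence of a gap.* We claim that

$$\int\frac{x^2\,d\mu(t)}{(t-x)^2}>1\quad\text{for every $x$ in the convex hull of }\operatorname{supp}\mu. \tag{22}$$

Suppose that the integral is finite. Then $g(x+i\eta)$ and $\alpha(x+i\eta)$ have real limits and finite derivatives at $\eta=0$. The identity $F(\alpha(z))=z$ shows that the limit of $\alpha$ is neither a pole nor a critical point of $F$. Hence $\alpha$ and $g=1/a-1$ extend to real analytic functions near $x$, and $x$ lies in a gap.

There the integral equals $x^2g'(x)=(\xi+d)^2h'/F'$. This exceeds one by (7), since $b'<0$ by Lemma 1(3). This proves (22).

By monotone convergence and compactness, (22) yields $\varepsilon,t_0>0$ for which the following holds with probability tending to one. For every $t\in[0,t_0]$, the eigenvalues $\tau_i$ of $\mathbf S^{-1}-t\mathbf I$ lie in $[\varepsilon,1/\varepsilon]$, and

$$\frac1m\sum_i\frac{\tau_i^2}{(u-\tau_i)^2+\varepsilon^2}\ge1+\varepsilon\qquad(\min\tau_i\le u\le\max\tau_i). \tag{23}$$

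The same holds for $\bar{\mathbf S}$. We condition on such $\mathbf S$ and $\bar{\mathbf S}$.

*Step 3: spacings.* Let $\mathbf T$ be a nonrandom symmetric matrix whose eigenvalues lie in $[\varepsilon,1/\varepsilon]$ and satisfy (23). We show that, with probability tending to one uniformly in $\mathbf T$, the singular values $x_1>\dots>x_p$ of $\mathbf Z_e\mathbf T^{1/2}$ satisfy

$$x_i-x_l\le C\{(l-i)/m\}^{2/3}+m^{-1/2}\qquad(i<l). \tag{24}$$

We use Knowles and Yin (2017, Definition 2.7 and Section 3). For a sample covariance matrix with regular edges and bulk, the deterministic density has square-root edges, and every eigenvalue is within $m^{-2/3+o(1)}$ of its quantile with high probability. If the density is supported by one interval, this gives (24).

To check regularity, write the Stieltjes transform in their equation (2.11) as $-1/u$. The equation becomes

$$z=\phi(u):=u+\frac um\sum_i\frac{\tau_i}{u-\tau_i},\qquad\text{with}\quad\phi'(u)=1-\frac1m\sum_i\frac{\tau_i^2}{(u-\tau_i)^2}.$$

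By (23) and $c<1$, there are exactly two real critical points, $0<u_-<\min\tau_i$ and $u_+>\max\tau_i$. They stay away from $0$ and from all $\tau_i$. So the density is supported by $[\phi(u_-),\phi(u_+)]$. By the Cauchy–Schwarz inequality, $\phi(u_-)\ge u_-(1-\sqrt{p/m})$.

On the support, $m^{-1}\sum\tau_i^2/|u-\tau_i|^2=1$, and the density is $\pi^{-1}\operatorname{Im}(-1/u)$. Thus $|u|$ is bounded above and below, the density is bounded, and the two edges stay apart. This is edge regularity.

If $\operatorname{Im}u$ is small, (23) puts $\operatorname{Re}u$ at a fixed distance outside $[\min\tau_i,\max\tau_i]$. Then $u$ is near $u_-$ or $u_+$, and $\phi(u)$ is near an edge. So the density is bounded below away from the edges. This is bulk regularity.

*Step 4: the coupling.* Let $x(t)$, for $0\le t\le t_0$, be the vector of singular values of

$$\mathbf Z_e(\mathbf S^{-1}-t_0\mathbf I)^{1/2}+m^{-1/2}\mathbf B(t),$$

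where $\mathbf B(t)$ is an independent $m\times p$ standard Brownian matrix. Define $\bar x(t)$ in the same way from $\bar{\mathbf S}$, with the same $\mathbf Z_e$. The rows at time $t_0$ have covariance matrix $\mathbf S^{-1}/m$. Hence the $x_i(t_0)^{-2}$ are distributed as the sample roots at the first parameter point, and the $\bar x_i(t_0)^{-2}$ as those at the second.

By Bru (1989), the singular values do not collide or reach zero, and

$$dx_i=\frac{dB_i}{\sqrt m}+\frac1{2m}\Big\{\sum_{l\ne i}\Big(\frac1{x_i-x_l}+\frac1{x_i+x_l}\Big)+\frac{m-p}{x_i}\Big\}dt .$$

Drive both systems by the same $B_1,\dots,B_p$. The difference $v=x-\bar x$ satisfies

$$\dot v_i=-\sum_{l\ne i}K_{il}^-(v_i-v_l)-\sum_{l\ne i}K_{il}^+(v_i+v_l)-\frac{m-p}{2mx_i\bar x_i}v_i,\qquad K_{il}^\pm=\frac1{2m(x_i\pm x_l)(\bar x_i\pm\bar x_l)}.$$

The coefficients are positive and symmetric. So $\|v\|_1$ does not increase, and $U=m\|v\|_2^2$ satisfies

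$$\dot U\le-2m\sum_{i<l}K_{il}^-(v_i-v_l)^2. \tag{25}$$

With probability tending to one, the matrix $\mathbf Z_e(\mathbf S^{-1}-\bar{\mathbf S}^{-1})\mathbf Z_e'$ has bounded trace norm, and the initial singular values are bounded below. Lidskii's inequality then gives $\|v\|_1\le C$, and so $U\le Cm$.

Call $t$ *good* if both $x(t)$ and $\bar x(t)$ satisfy (24). By Step 3 and Fubini's theorem, the good times in $[0,t_0/2]$ have measure at least $t_0/4$, with probability tending to one.

At a good time, divide the indices into $L\le\sqrt m$ consecutive groups of nearly equal size. Within a group $I$ we have $K_{il}^-\ge L^{4/3}/(Cm)$, and

$$\sum_{i<l\in I}(v_i-v_l)^2=|I|\sum_{i\in I}v_i^2-\Big(\sum_{i\in I}v_i\Big)^2.$$

Summing over the groups in (25), and using $\|v\|_1\le C$, we obtain

$$\dot U\le-C^{-1}L^{1/3}(U-CL).$$

Take $L=\lceil U^{1/3}\rceil$. Then $\dot U\le-U^{10/9}/C$ at good times, as long as $U$ exceeds a constant. Since $U$ never increases, $U(t_0/2)\le C$ with probability tending to one.

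Given the past at time $t_0/2$, the vector $x(t_0)$ is distributed as the singular values of a Gaussian matrix. That matrix has diagonal mean $x(t_0/2)$ and independent entries of variance $t_0/(2m)$. The same holds for $\bar x$. The squared Mahalanobis distance between the two Gaussian laws is $2U(t_0/2)/t_0$.

On the event $U(t_0/2)\le C$, the total variation distance between the two conditional laws is therefore at most $1-3\eta$, for a fixed $\eta>0$. Taking expectations, the two error probabilities of any root estimator sum to at least $2\eta$ for large $m$. This proves Theorem 1(2), and with it Corollary 1. ∎
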